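# How much can skipping gain over random walk Metropolis? Sharp exponents for uniform targets and isotropic proposals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The skipping sampler of Moriarty, Vogrinc and Zocca improves on random walk Metropolis (RWM) per iteration, but evaluates the target more often. We determine the exponent of its largest possible advantage once these evaluations are counted, for uniform targets on bounded subsets of $\mathbb R^d$ with $d\ge2$ fixed, isotropic Gaussian increments and any halting distribution. If skipping has relaxation time $t$, measured in evaluations, then one explicit RWM algorithm, which uses no knowledge of the set, has relaxation time at most $t^{\theta_d}$ up to logarithmic factors. Here $\theta_2=\theta_3=1$, $\theta_4=3/2$, $\theta_5=31/16$ and $\theta_d=2$ for $d\ge6$. Each exponent is sharp, even if RWM may use the best radially symmetric proposal for the given set.

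## 1 Introduction

A Markov chain Monte Carlo method that tries several points in one iteration must mix fast enough to pay for them. The *skipping sampler* of Moriarty, Vogrinc and Zocca [12] is such a method. When a random walk proposal falls outside the support of the target, it takes further steps in the same direction until it finds the support again or is halted. Theorem 3.2 of [12] shows that its spectral gap is at least that of random walk Metropolis (RWM) with the same underlying proposal. The discussion following that theorem leaves the balance between this gain and the additional evaluations to be judged case by case.

In this paper we ask how large the net gain can be. We work under the following standing assumption.

**Assumption 1.** The dimension is $d\ge2$, and the target $\pi$ is uniform on a bounded Borel set $A\subset\mathbb R^d$ of volume $V=|A|>0$.

No regularity or connectedness is required. Uniform targets are the ones to which [12] applies skipping in slice sampling and in optimisation.

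With the underlying proposal held fixed the gain is unbounded, since RWM with short Gaussian steps can hardly cross a wide gap. We therefore allow RWM a different proposal. Let $t$ be the relaxation time of the skipping sampler multiplied by its mean number of evaluations per iteration. For isotropic Gaussian increments, Theorems 3.2 and 3.3 show that the best radially symmetric RWM needs time at most $t^{\theta_d+o(1)}$, and that no smaller exponent is valid, where

$$
\theta_2=\theta_3=1,\qquad \theta_4=\frac32,\qquad \theta_5=\frac{31}{16},\qquad \theta_d=2\quad(d\ge6). \tag{1}
$$

In this setting, then, a polynomial gain is possible exactly when $d\ge4$. For $d\le3$, skipping gains at most logarithmic factors even over rejection sampling from an enclosing ball. This contrasts with the expectation in [12], based on comparisons with a common underlying proposal, that skipping helps most in low dimensions.

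The following heuristic explains the threshold. Suppose that $A$ has diameter $L\ell$ and is crossed by jumps of length $\ell$. A crossing takes about $L^2$ jumps. Each of the $L$ stages must be visible from the previous one, and this forces a contribution of about $\ell^d/V$ to the mean cost of an iteration. The total is $L^3\ell^d/V$, whereas blind proposals at the scale of the diameter cost $L^d\ell^d/V$.

### 1.1 Related work

The closest result is due to Pozza and Zanella [14, Theorem 1 and Corollary 1]. A reversible scheme with a fixed number $k$ of proposals has at most $k$ times the spectral gap of Metropolis–Hastings with the averaged proposal. If all $k$ points are evaluated serially, there is therefore no gain. Caprio, Power and Wang [4] reach a similar conclusion for multiple-try Metropolis, and two-stage delayed rejection is studied through scaling limits in [1].

Skipping, like the sequential proposals of Park and Atchadé [13], stops at its first success. Its actual cost can be far below $k$, so these results do not decide our question. We use the averaging argument of [14] in Theorem 3.1. Our examples show that its conclusion about serial efficiency can fail by a polynomial factor when only the evaluations performed are charged. We know of no earlier sharp comparison of this kind.

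Our competing RWM has a heavy-tailed proposal. The benefits of mixing step sizes are well known [7, 9].

The proofs adapt several classical ideas. These are Kac's recurrence argument [10], the link between sausage volumes and capacity [15], the derivation of concentration from a spectral gap [8], and path bounds for Poincaré inequalities [5]. We also use the energy method for hitting probabilities [2], projections [11] and visibility [3].

Section 2 describes the sampler and its cost, and Section 3 states the results. The extremal sets are constructed in Section 4, and Section 5 contains the proofs of the theorems.

## 2 The skipping sampler and its cost

Let $q$ be a symmetric proposal density, and write a draw from $q$ as $R_1\Phi$ with $|\Phi|=1$. Given $\Phi$, let $R_1,R_2,\ldots$ be i.i.d. From the state $x\in A$, put

$$
S_k=(R_1+\dots+R_k)\Phi,\qquad Z_k=x+S_k,\qquad T_A=\min\{k\ge1:Z_k\in A\},
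$$

with $S_0=0$. The halting index $K\in\{1,2,\dots,\infty\}$ is independent of these variables. Under Assumption 1 the sampler moves to $Z_{T_A}$ if $T_A$ is finite and at most $K$. Otherwise it stays at $x$. We write

$$
p(k)=\mathbb P(K\ge k),\qquad \kappa=\mathbb E K,\qquad C=\mathbb E_\pi[T_A\wedge K].
$$

Thus $C\ge1$ is the mean number of target evaluations per iteration in stationarity.

The density $Q(x,z)$ of moves is symmetric on $A\times A$ [12, Proposition 2.1]. The spectral gap is

$$
\lambda=\inf_f\frac{\mathcal D(f)}{\int_A(f-\pi f)^2},\qquad \mathcal D(f)=\frac12\iint_{A\times A}(f(x)-f(z))^2Q(x,z)\,dx\,dz .
$$

**Assumption 2.** The *relaxation cost* $t=C/\lambda$ is finite.

The supremum of the asymptotic variance over functions of unit variance is $2/\lambda-1$. Hence $t$ is, within a factor of two, the number of evaluations per effective sample for the worst function.

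For RWM with a symmetric increment law $\nu$ we write $\mathcal D_\nu$ for the corresponding form and $\tau(\nu)$ for the reciprocal of the spectral gap. RWM uses one evaluation per iteration, so $\tau(\nu)$ and $t$ are measured in the same units.

We use two elementary facts. Indicators of small sets, taken as test functions, give

$$
\int_AQ(x,z)\,dz\ge\lambda\quad\text{for almost every }x\in A. \tag{2}
$$

In particular $\lambda\le1\le t$. The Cauchy–Schwarz inequality gives

$$
\mathcal D(f)\ge\frac\lambda2\int_Af^2\quad\text{whenever }\pi(f=0)\ge\tfrac12. \tag{3}
$$

Define the *capacity* of $A$ by $\operatorname{cap}(A)=\int_A\mathbb P_x(T_A=\infty)\,dx$, and put $F(k)=\mathbb E\big|\bigcup_{0\le j<k}(A-S_j)\big|$.

**Proposition 2.1.**

(i) $\operatorname{cap}(A)=\lim_kF(k)/k$. In particular, capacity is monotone in $A$.

(ii) $CV=\mathbb E F(K)\ge\kappa\operatorname{cap}(A)$.

(iii) $\lambda V\le4\operatorname{cap}(A)$.

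*Proof.* The set $\bigcup_{1\le j<k}(A-S_j)$ has mean volume $F(k-1)$, as is seen by translating it by $S_1$. Therefore

$$
F(k)-F(k-1)=\int_A\mathbb P_x(T_A\ge k)\,dx .
$$

The right side decreases to $\operatorname{cap}(A)$, which proves (i). Multiplying by $p(k)$ and summing proves (ii).

For (iii), cut $A$ by a hyperplane into parts $A_-$ and $A_+$ of equal volume. A ray crosses the hyperplane at most once. So if the sampler moves from $A_-$ to $A_+$, then $Z_k\notin A_-$ for every $k\ge1$. It follows that

$$
\lambda V/4\le\mathcal D(1_{A_-})\le\operatorname{cap}(A_-)\le\operatorname{cap}(A).\qquad\square
$$

## 3 Theoretical results

Our first bound allows any symmetric underlying proposal density, and its constant does not depend on the dimension.

**Theorem 3.1.** Under Assumptions 1 and 2 we have $\kappa\le4t$. If $q_k$ is the density of $S_k$ and $\bar q=\kappa^{-1}\sum_{k\ge1}p(k)q_k$, then

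$$
\tau(\bar q)\le\kappa/\lambda\le4t^2 .
$$

For Gaussian increments the exponent can be lowered when $d\le5$, and the competing proposal need not depend on $K$. Define the probability density

$$
q^*_\sigma(y)\ \propto\ (1+|y|/\sigma)^{-d}\,\log^{-2}(e+|y|/\sigma).
$$

**Theorem 3.2.** Suppose that Assumptions 1 and 2 hold and that $q=\mathcal N(0,\sigma^2I)$. Then, with $\theta_d$ as in (1) and $c_d$ depending only on $d$,

$$
\tau(q_\sigma^*)\le c_d\,t^{\theta_d}\log^{10}(e+t).
$$

If $d\le3$ and $D$ is the diameter of the closed support of $\pi$, then also

$$
D^d/V\le c_d\,t\log^6(e+t).
$$

Up to a constant, $D^d/V$ is the cost of an exact sample obtained by rejection from an enclosing ball of radius $D$. Theorem 3.2 is thus a lower bound on the cost of skipping, valid for every set, step size and halting distribution. Its exponents are best possible.

**Theorem 3.3.** Let $d\ge2$ and $\varepsilon>0$. There is a sequence of sets satisfying Assumption 1, with isotropic Gaussian proposals and bounded halting indices, along which $t$ is finite, $t\to\infty$, and

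$$
\tau(\nu)\ge t^{\theta_d-\varepsilon}\quad\text{for every radially symmetric probability law }\nu .
$$

For $d\ge4$ the obstacle to RWM in these examples is a part of $A$ with small probability. Against a slightly smaller class of proposals, a polynomial gain also occurs when estimating the relative weight of two large modes.

**Theorem 3.4.** Let $d\ge4$ and $\varepsilon>0$. There is a sequence of sets satisfying Assumption 1, with $q=\mathcal N(0,I)$, bounded halting indices and functions $f:A\to[0,1]$, along which $t$ is finite, $t\to\infty$, and:

(i) $\operatorname{Var}_\pi f\ge1/5$;

(ii) $C$ times the asymptotic variance of $f$ under skipping is at most $t/2$;

(iii) the asymptotic variance of $f$ is at least $t^{2(d-1)/(d+1)-\varepsilon}$ under every RWM whose proposal density is a non-increasing function of $|y|$.

The class in (iii) contains $q^*_\sigma$ and all scale mixtures of centred isotropic Gaussians. We do not claim that the exponent in (iii), or any of the logarithmic factors, is optimal.

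Two restrictions matter when reading these results. First, every skip is charged one evaluation, so the parallel implementation and the doubling trick of [12, Section 4] are not covered. Second, Theorems 3.3 and 3.4 compare isotropic algorithms with each other. They make no claim about proposals whose directions are adapted to $A$.

## 4 Extremal examples

The examples have a heavy part, where iterations are cheap, and a sparse part, which can be reached only by many skips. A solid heavy part would be explored diffusively, and this is too slow. We use instead a porous set containing jumps of every length.

### 4.1 Sets of prescribed density

Let $g:\mathbb R^d\to[0,1]$ be constant on each of finitely many disjoint half-open boxes and zero elsewhere. Put

$$
A_N(g)=\{x:\operatorname{frac}(N|x|^2)<g(x)\}.
$$

For fixed $N$ this set meets every line in a bounded number of intervals.

**Lemma 4.1.** As $N\to\infty$, the length of $A_N(g)\cap[x,z]$ converges to $\int_{[x,z]}g$, uniformly over segments $[x,z]$. For fixed $m$, we have $|A_N(g)\cap E|\to\int_Eg$ uniformly over Borel sets $E$ that meet every line in at most $m$ intervals.

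*Proof.* Along a line, $|x|^2=s^2+\text{const}$ for a suitable arc length parameter $s$. Within one box the error is an integral of $\psi(Ns^2)$, where $\psi$ has period one and mean zero, and $|\psi|\le1$. The range $|s|\le N^{-1/2}$ contributes at most $2N^{-1/2}$. On each remaining range, substitute $w=Ns^2$. The second mean value theorem then gives a bound of $N^{-1/2}/2$. The statement about volumes follows from Fubini's theorem. $\square$

### 4.2 The construction

Fix an integer $b\ge1$ and a small $\delta>0$. Take parameters $1\le\ell\le a\le n$ and $L$ such that $n/a$ and $L$ are integers and

$$
L\ell^{d-1}=n^{d-1}.
$$

Put $W=L\ell$. The density $g$ has three parts.

**The hub** is the cube $[-n,0)\times[0,n)^{d-1}$, on which $g=\delta/n$.

**The tail** is $[0,W)\times[0,\ell)^{d-1}$, on which $g=\delta/\ell$. It is a row of $L$ cubes of side $\ell$.

**The sponges** occupy the $(n/a)^{d-1}$ cubes of side $a$ that tile the slab

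$$
\Pi=[-2n-a,-2n)\times[0,n)^{d-1}.
$$

These cubes form generation $0$. A cube of generation $j$ has side $a_j=a\beta^j$, where $\beta=b/(2b+3)$. Divide it into $(2b+3)^d$ equal cells, indexed by $\{0,\dots,2b+2\}^d$. A cell with at least one index in $\{0,b+1,2b+2\}$ is a *corridor cell*, and on it $g=\delta/a_j$. The remaining cells form $2^d$ cubes of generation $j+1$. We do this for all $j$ with $a_j\ge1$ and put $g=0$ on what remains.

Let $A'=A_N(g)$. For Theorem 3.3 we add a fourth part.

**The halo** is $I=A_{N'}\big(\tfrac{\delta}{na}1_H\big)$, where

$$
H=[W/2,W)\times[r,2r)^{d-1},\qquad r^{d-1}=na\ell^{d-2}.
$$

We choose $N$ sufficiently large after all the geometric parameters, and then $N'$ sufficiently large after $N$. The sampler has $q=\mathcal N(0,I_d)$ and

$$
p(k)=\min(1,a/k)\,1\{k\le n^2\}. \tag{4}
$$

For Theorem 3.3 with $d\ge4$ we take $A=A'\cup I$, let $n$ be the 48th power of a large integer, and set

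$$
L=n^{1/2},\qquad \ell=n^{1-\frac1{2d-2}},\qquad
a=\begin{cases}n^{5/6},&d=4,\\ n^{15/16},&d=5,\\ n,&d\ge6.\end{cases} \tag{5}
$$

## 5 Proofs

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending only on $d$. In Sections 5.4 and 5.5 these constants may also depend on $b$ and $\delta$.

### 5.1 Proof of Theorem 3.1

Proposition 2.1 gives $\kappa\lambda V/4\le\kappa\operatorname{cap}(A)\le CV$, so $\kappa\le4t$. Dropping the requirement that the intermediate points avoid $A$ gives $Q(x,z)\le\sum_kp(k)q_k(z-x)$. Hence $\mathcal D\le\kappa\mathcal D_{\bar q}$, and $\tau(\bar q)\le\kappa/\lambda\le4t^2$. $\square$

### 5.2 Bounds on the transition density

From now on $q$ is isotropic Gaussian. By scaling we take $\sigma=1$ unless stated otherwise. Then $\Phi$ is uniform and independent of the $R_i$, which have density $\rho(s)\propto s^{d-1}e^{-s^2/2}$ and mean $\mu$.

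Let $u=\sum_{k\ge1}\rho^{*k}$. The renewal density theorem for directly Riemann integrable densities [6, Chapter XI] gives $u(s)\to1/\mu$ as $s\to\infty$. Since $\rho$ is bounded, continuous and positive on $(0,\infty)$, it follows that $u$ is bounded and that $u_0=\inf_{s\ge1}u(s)>0$. The identity $u=\rho+\rho*u$ gives $u(s)\lesssim s^{d-1}$ for $s\le1$. With $\omega$ the area of the unit sphere, we obtain

$$
G(y):=\sum_{k\ge1}q_k(y)=\frac{u(|y|)}{\omega|y|^{d-1}}\lesssim(1+|y|)^{1-d}. \tag{6}
$$

**Lemma 5.1.** Let $x,z\in A$ and $s=|x-z|>0$.

(i) $Q(x,z)\lesssim(1+s)^{1-d}\min(1,\kappa/s)$.

(ii) There are $c_0,c_1>0$, depending only on $d$, such that if $A\cap[x,z]$ has length at most $c_0$, then $Q(x,z)\gtrsim(1+s)^{1-d}p(\lceil c_1s\rceil)$.

*Proof.* Put $\phi=(z-x)/s$. In polar coordinates, $Q(x,z)=(\omega s^{d-1})^{-1}\sum_kp(k)\xi_k$, where

$$
\xi_k=\int_{0=s_0<s_1<\dots<s_k=s}\ \prod_{i=1}^k\rho(s_i-s_{i-1})\prod_{i=1}^{k-1}1_{A^c}(x+s_i\phi)\,ds_1\cdots ds_{k-1}.
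$$

(i) We have $\xi_k\le\rho^{*k}(s)$ and $p(k)\le\min(1,\kappa/k)$. Let $\tilde\rho(s)=s\rho(s)$. Exchangeability gives $s\rho^{*k}(s)/k=\tilde\rho*\rho^{*(k-1)}(s)$, so

$$
s\sum_k\rho^{*k}(s)/k\le\|\tilde\rho\|_\infty+\mu\|u\|_\infty .
$$

Together with (6), this proves (i).

(ii) If $s\le1$, the term $k=1$ suffices. Otherwise, use $\prod1_{A^c}\ge1-\sum1_A$ and $\sum_{k>m}\rho^{*k}=\rho^{*m}*u$ to get

$$
\sum_{k\le m}\xi_k\ge u(s)-\|u\|_\infty\mathbb P(R_1+\dots+R_m\le s)-c_0\|u\|_\infty^2 .
$$

The probability is at most $e^s(\mathbb Ee^{-R_1})^m$. For $m=\lceil c_1s\rceil$, with $c_1$ large and $c_0$ small, the right side is therefore at least $u_0/2$. Since $p$ is non-increasing, (ii) follows. $\square$

### 5.3 Proof of Theorem 3.2

Intersect $A$ with the closed support of $\pi$. This removes a null set and changes none of the quantities of interest, and $A$ now has diameter $D$. Taking the first axis along a diameter, we can choose coordinates so that

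$$
\pi(x_1\le0)=\tfrac12,\qquad \pi(x_1>D/3)>0 .
$$

Put $\Lambda=\log(e+D+t)$. For $|y|\le D$ we have $q_1^*(y)\gtrsim\Lambda^{-2}(1+|y|)^{-d}$. Comparing this density with $Q$ by Lemma 5.1(i), and also with a constant, gives

$$
\tau(q^*_1)\lesssim\Lambda^2\min\Big\{\frac\kappa\lambda,\ \frac{(1+D)^d}V\Big\}. \tag{7}
$$

Since $Q\lesssim1$, (2) gives $1/V\lesssim1/\lambda\le t$. This proves the theorem if $D<1$, so assume that $D\ge1$.

A *scale* is a number $\ell\in\{1,2,4,\dots\}$ with $\ell<2D$. There are $J\lesssim\Lambda$ scales. Let $U_1$ be the closed unit ball, and let $U_\ell=\{\ell/2<|y|\le\ell\}$ for $\ell\ge2$. For $i\in\mathbb Z$ define

$$
v_{\ell,i}=\sup\Big\{\int_{A\cap(x+U_\ell)}Q(x,z)\,dz:\ x\in A,\ i\ell\le x_1<(i+1)\ell\Big\},\qquad w_\ell=\min(1,\kappa/\ell),
$$

with $\sup\emptyset=0$. The next lemma says that frequent jumps from many different places force a large capacity.

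**Lemma 5.2.** For every scale $\ell$ we have $v_{\ell,i}\lesssim w_\ell$ and

$$
\sum_iv_{\ell,i}\lesssim\Lambda\,w_\ell\,\ell^{1-d}\operatorname{cap}(A).
$$

*Proof.* For each $i$ with $v_{\ell,i}>0$, choose a point $x^i$ attaining at least half of the supremum. Put

$$
h_i(z)=\ell^{d-1}w_\ell^{-1}Q(x^i,z)1_{A\cap(x^i+U_\ell)}(z),\qquad h=\sum_ih_i .
$$

Lemma 5.1(i) gives $h_i\lesssim1$. At most three of the $h_i$ are non-zero at any point, so $h\lesssim1$.

Let $B$ be a ball of radius $s\ge1$, and first let $\ell\ge2$. A move from $x^i$ into $B\cap(x^i+U_\ell)$ requires two independent events. The direction $\Phi$ must lie in a set of probability $\lesssim\min(1,s/\ell)^{d-1}$. Also $R_1+\dots+R_K$ must exceed $\ell/2$, which has probability $\lesssim w_\ell$ by Markov's inequality. Hence

$$
\int_Bh_i\lesssim\min(s,\ell)^{d-1}.
$$

For $\ell=1$ this bound is trivial. Taking $B$ large proves $v_{\ell,i}\lesssim w_\ell$.

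The ball $B$ meets the supports of $O(1+s/\ell)$ of the $h_i$. Since $d\ge2$, it follows that $\int_Bh\lesssim s^{d-1}$. Summing (6) over dyadic shells now gives $G*h\lesssim\Lambda$ on $A$.

The function $y\mapsto\sum_{0\le j<k}h(y+S_j)$ has integral $k\int h$ and vanishes outside $\bigcup_{0\le j<k}(A-S_j)$. By the Cauchy–Schwarz inequality,

$$
\Big(k\int h\Big)^2\le F(k)\,k\int h\,(h+2G*h)\lesssim F(k)\,k\,\Lambda\int h .
$$

Letting $k\to\infty$ gives $\int h\lesssim\Lambda\operatorname{cap}(A)$. Finally, $\int h\ge\frac12\ell^{d-1}w_\ell^{-1}\sum_iv_{\ell,i}$. $\square$

We next show that a spectral gap forces such jumps at some scale.

**Lemma 5.3.** There is a scale $\ell$ such that, with $L=D/\ell\ge\frac12$,

$$
\lambda L^2\lesssim\Lambda^3w_\ell, \tag{8}
$$

$$
\lambda L^3\lesssim\Lambda^6w_\ell\,\ell^{1-d}\operatorname{cap}(A). \tag{9}
$$

*Proof.* Let $m=\lceil c\Lambda\rceil$, where $c\ge2$ is a large constant depending only on $d$, and put $\Delta=D/(8m)$. Call a scale *long* if $\ell>\Delta$, and *short* otherwise.

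Suppose that $v_{\ell,i}>\lambda/(10J)$ for some long scale and some $i$. Then $L\lesssim\Lambda$, and both claims follow from Lemma 5.2. We may therefore assume that, from every point of $A$, moves at long scales have total probability at most $\lambda/10$.

Write $M(s)=|A\cap\{x_1>s\}|$. By (2), some $x\in A$ with $x_1>D/3$ makes a short move with probability at least $\lambda/2$. Such a move ends in $\{z_1>D/4\}$. As $Q\lesssim1$, we get $M(D/4)\gtrsim\lambda$, and hence $M(0)/M(D/4)\lesssim D^dt$. For $c$ large enough this ratio is at most $2^m$. So there is $s\in\{0,2\Delta,\dots,2(m-1)\Delta\}$ with

$$
M(s)\le2M_*,\qquad M_*:=M(s+2\Delta)>0 .
$$

For a short scale $\ell$, call the interval $[i\ell,(i+1)\ell)$ *fast* if

$$
v_{\ell,i}>\epsilon_\ell:=\frac{\lambda\Delta^2}{16J\ell^2}.
$$

Obtain $\Gamma$ from $[s+\Delta,s+2\Delta]$ by deleting, for each short scale $\ell$, the closed $\ell$-neighbourhood of every fast interval of that scale. We claim that $|\Gamma|<\Delta/2$.

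Suppose not, and put $f(x)=|\Gamma\cap(-\infty,x_1]|/|\Gamma|$. Then $\int_Af^2\ge M_*$, and $f$ vanishes on $\{x_1\le0\}$.

A move from $x$ at a short scale $\ell$ changes $f$ by at most $2\ell/\Delta$. It leaves $f$ unchanged unless $x_1>s$ and $x_1$ lies in an interval of that scale which is not fast. The contribution of short moves to $\mathcal D(f)$ is therefore at most

$$
\tfrac12M(s)\sum_{\ell\le\Delta}\epsilon_\ell(2\ell/\Delta)^2\le\lambda M_*/4 .
$$

For long moves, use $(f(x)-f(z))^2\le1\{x_1>s\}+1\{z_1>s\}$ and the symmetry of $Q$. They contribute at most $M(s)\lambda/10\le\lambda M_*/5$. Thus $\mathcal D(f)<\lambda M_*/2$, contradicting (3). This proves the claim.

Each fast interval deletes length at most $3\ell$. Some short scale consequently has at least $\Delta/(6J\ell)$ fast intervals, and in particular at least one. At this scale Lemma 5.2 gives

$$
\epsilon_\ell\lesssim w_\ell,\qquad \frac{\Delta}{J\ell}\,\epsilon_\ell\lesssim\Lambda w_\ell\ell^{1-d}\operatorname{cap}(A).
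$$

Since $J\lesssim\Lambda$ and $\Delta\asymp D/\Lambda$, these imply (8) and (9). $\square$

Dimension five needs one further inequality.

**Lemma 5.4.** $\lambda V\lesssim\kappa\,t^{d-2}$.

*Proof.* Let $m_i$ be a median of $x_i$ under $\pi$, and take $f(x)=\min\{1,(x_i-m_i)_+/s\}$. Then $(f(x)-f(z))^2\le|x-z|/s$, so Wald's identity gives $\mathcal D(f)\le\mu CV/(2s)$. By (3), $\pi(x_i-m_i\ge s)\le\mu t/s$. The lower tails satisfy the same bound. Hence some cube of side $8d\mu t$ has probability at least $1/2$.

The supremum of the probabilities of axis-parallel cubes of a given side is continuous in that side, and tends to zero with it. Choose $s\lesssim t$ for which this supremum equals $1/2$ at side $3s$. There is then a cube $B$ of side $s$ with $\pi(B)\ge3^{-d}/4$, whose concentric triple has probability at most $1/2$. Now take $f(x)=(1-\operatorname{dist}(x,B)/s)_+$. By (3), $\mathcal D(f)\gtrsim\lambda V$.

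For an upper bound, combine $kp(k)\le\kappa$ with

$$
(f(Z_k)-f(Z_0))^2\le k\sum_{j<k}(f(Z_{j+1})-f(Z_j))^2 .
$$

Writing $\Psi(y,\phi)=\mathbb E(f(y+R_1\phi)-f(y))^2$, we obtain

$$
2\mathcal D(f)\le\kappa\sum_{j\ge0}\int_A\mathbb E_x\big[1\{T_A>j\}\Psi(Z_j,\Phi)\big]\,dx .
$$

In the $j$th term, substitute $y=x+S_j$ and reverse the order of $R_1,\dots,R_j$. The term becomes

$$
\mathbb E\int1\{y-S_j\in A,\ y-S_i\notin A\text{ for }0\le i<j\}\,\Psi(y,\Phi)\,dy .
$$

These events are disjoint for different $j$. Therefore

$$
2\mathcal D(f)\le\kappa\,\mathbb E\int\Psi(y,\Phi)\,dy\le\kappa\,\mathbb E[R_1^2]\int|\nabla f|^2\lesssim\kappa s^{d-2}\lesssim\kappa t^{d-2}.\qquad\square
$$

*Proof of Theorem 3.2.* Take $\ell$ and $L$ from Lemma 5.3. By (8) and Theorem 3.1,

$$
D\le2L^2\ell\lesssim\Lambda^3\kappa/\lambda\lesssim\Lambda^3t^2 .
$$

Hence $\Lambda\lesssim\log(e+t)$. Using $w_\ell\le1$ in (8), and $w_\ell\le\kappa/\ell$ and Proposition 2.1(ii) in (9), we obtain

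$$
L\lesssim\Lambda^{3/2}\lambda^{-1/2},\qquad \frac{D^d}V=L^{d-3}\,\frac{L^3\ell^d}{V}\lesssim\Lambda^6L^{d-3}\,t. \tag{10}
$$

If $d\le3$, then $D^d/V\lesssim\Lambda^6t$, because $L\ge1/2$. If $d=4$, then $D^4/V\lesssim\Lambda^{15/2}t^{3/2}$. If $d\ge6$, we use $\kappa/\lambda\le4t^2$. In each of these cases (7) completes the proof.

Let $d=5$, and put $X=\kappa/\lambda$ and $Y=D^5/V$. Using $w_\ell\le1$ in (9) gives $\lambda D^4/L\lesssim\Lambda^6CV/\kappa$. By (10) and $C\ge1$,

$$
D^4\lesssim\Lambda^{15/2}\,C\lambda^{-5/2}\,V/X\le\Lambda^{15/2}\,t^{5/2}\,V/X .
$$

Lemma 5.4 says that $V/X\lesssim t^3$. Consequently

$$
(XY)^4=\frac{X^4D^{20}}{V^4}\lesssim\Lambda^{75/2}\,t^{25/2}\,\frac VX\lesssim\Lambda^{75/2}\,t^{31/2}.
$$

Thus $\min(X,Y)\lesssim\Lambda^5t^{31/16}$, and (7) applies again. $\square$

### 5.4 Proof of Theorem 3.3

First let $d\ge4$, and take the parameters (5). Then $r^{d-1}\ge n^{d-1/2}$ and $(r/W)^{d-1}\le n^{-1/3}$. For large $n$ we therefore have

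$$
2\ell\le n\le r\le W/2,\qquad W\le n^{3/2}\le na .
$$

Call the hub, the cubes of the tail and the corridor cells *pieces*. By Lemma 4.1, a piece of side $s$ meets $A$ in volume $\asymp s^{d-1}$. The hub, the whole tail and the halo each carry volume $\asymp n^{d-1}$. The halo carries less than the hub, so $\pi(I)\le1/2$.

**Step 1: the cost of an iteration.** Put $\eta=d-d\log2/\log(1/\beta)$, which is positive and tends to zero as $b\to\infty$. The last subdivided generation of a sponge has $\gtrsim a^{d-\eta}$ cubes, each carrying volume $\gtrsim1$. Hence

$$
a^{1-\eta}n^{d-1}\lesssim V\lesssim an^{d-1}. \tag{11}
$$

By (4), $a\lesssim\kappa\lesssim a\log n$. We bound $\mathbb EF(K)$ by treating the sponges separately. The slab $\Pi$, swept along a segment of length $|S_K|$, covers volume $\lesssim(a+|S_K|)n^{d-1}$. The rest of $A$ contributes at most $K$ times its own volume. Proposition 2.1(ii) gives $CV\lesssim an^{d-1}\log n$, so

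$$
C\lesssim a^\eta\log n. \tag{12}
$$

**Step 2: a tree of pieces.** We arrange the pieces in a tree whose root is the hub. The cubes of the tail form a path attached to the root.

In each sponge cube the corridor cells are connected through common faces. Join them by a spanning tree for this adjacency, rooted at an *entry cell* chosen as follows.

- In generation $0$, the entry cell is a cell touching the plane $x_1=-2n$. Its parent is the hub.
- A later cube has the form $y+[0,bs)^d$, where $s$ is the cell side of the previous generation. Its entry cell is the corner cell $y+[0,\beta s)^d$. The parent of this cell is the corridor cell $y+[-s,0)\times[0,s)^{d-1}$.

Consider a segment that lies within the hub, or joins two pieces adjacent in the tree. We claim that the integral of $g$ along it is at most $c(d,b)\delta$. This is immediate within the hub and for two equal cubes with a common face. There are three other cases.

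- A segment from the hub to the first tail cube meets no other piece.
- A segment from a later entry cell to its parent lies in $y+[-s,\beta s)\times[0,s)^{d-1}$. This box is covered by corridor cells of the two generations concerned.
- A segment from the hub to an entry cell of generation $0$ has a direction whose first component is bounded away from zero. It meets $\Pi$ in length $\lesssim a$, and only in corridor cells of generation $0$.

None of these segments meets the halo. Fix $\delta$ small in terms of $d$ and $b$. By Lemmas 4.1 and 5.1(ii), the endpoints of each such segment satisfy

$$
Q(x,z)\gtrsim(1+|x-z|)^{1-d}\min(1,a/|x-z|). \tag{13}
$$

**Step 3: a Poincaré inequality on the tree.** Let $A_v$ be the part of $A$ in the piece $v$, and let $o$ be the root. For $v\ne o$ with parent $v^-$, let $M_v$ be the total volume of $A'$ in $v$ and its descendants, and put

$$
c_v=|A_v|\,|A_{v^-}|\inf_{A_v\times A_{v^-}}Q .
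$$

Let $\Theta$ be the largest value of $\sum M_v/c_v$ along a path from the root.

Take independent uniform points $X_v\in A_v$. For $f\in L^2(\pi)$ put $\nabla_v=f(X_v)-f(X_{v^-})$ and $\bar f=\mathbb Ef(X_o)$. For any piece $w$, the Cauchy–Schwarz inequality along the path from $o$ to $w$ gives

$$
(f(X_w)-f(X_o))^2\le\Theta\sum_{v\text{ on the path}}\frac{c_v}{M_v}\nabla_v^2 .
$$

Take expectations, multiply by $|A_w|$ and sum over $w\neq o$. With Jensen's inequality this yields

$$
\int_{A'\setminus A_o}(f-\bar f)^2\le\Theta\sum_vc_v\,\mathbb E\nabla_v^2\le\Theta\,\mathcal D(f).
$$

On the hub, (13) gives $|A_o|\inf Q\gtrsim a/n$, so $\int_{A_o}(f-\bar f)^2\lesssim(n/a)\mathcal D(f)$. Therefore

$$
\int_{A'}(f-\bar f)^2\lesssim(\Theta+n)\,\mathcal D(f). \tag{14}
$$

The bound (13) gives the following estimates.

| Edge | $c_v\gtrsim$ | $M_v\lesssim$ | Number on a path |
|---|---|---|---|
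| within a sponge, into generation $j$ | $a_j^{d-1}$ | $a_j^d$ | $O(1)$ for each $j$ |
| hub to sponge | $a^d/n$ | $a^d$ | at most $1$ |
| hub to tail | $a\ell^{d-1}/n$ | $L\ell^{d-1}$ | at most $1$ |
| within the tail | $\ell^{d-1}$ | $L\ell^{d-1}$ | at most $L$ |

By (5), it follows that

$$
\Theta\lesssim\sum_ja_j+n+Ln/a+L^2\lesssim n .
$$

**Step 4: the halo.** For $x\in I$, let $B_x$ be the part of $A$ in the tail with $|z_1-x_1|\le r$. Then $|B_x|\asymp r\ell^{d-2}$.

A segment from $x$ to $z\in B_x$ has length $\asymp r$, and $|x_2-z_2|\ge r/2$. It therefore meets the box containing the tail in length $\lesssim\ell$. It meets $H$ in length $\lesssim r\le na$, and it avoids the hub and the sponges. So (13) holds for these pairs too, provided $\delta$ was chosen small enough. Hence

$$
|B_x|\,Q(x,z)\gtrsim r\ell^{d-2}\cdot ar^{-d}=1/n .
$$

Averaging over $z\in B_x$, we find

$$
(f(x)-\bar f)^2\lesssim n\int_{B_x}(f(x)-f(z))^2Q(x,z)\,dz+\frac1{r\ell^{d-2}}\int_{B_x}(f-\bar f)^2 .
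$$

Integrate over $x\in I$. For each $z$, the set $\{x\in I:z\in B_x\}$ has volume $\lesssim r^d/(na)=r\ell^{d-2}$. With (14), this gives $\int_A(f-\bar f)^2\lesssim n\mathcal D(f)$. Thus $\lambda\gtrsim1/n$, and by (12),

$$
t\lesssim n^{1+\eta}\log n. \tag{15}
$$

Also $t\ge\kappa/4\to\infty$, by Theorem 3.1.

**Step 5: RWM leaves the halo slowly.** Let $\nu$ be radially symmetric. Apply the analogue of (3) for RWM to $1_I$, and then use Lemma 4.1:

$$
\frac1{\tau(\nu)}\le2\int\frac{|I\cap(A'-y)|}{|I|}\,\nu(dy)=2\int\frac{|(H+y)\cap A'|}{|H|}\,\nu(dy)+o(1). \tag{16}
$$

The error tends to zero as $N'\to\infty$, uniformly in $\nu$, because all translates of $A'$ meet lines in a bounded number of intervals. We choose $N'$ to make it at most $n^{-2}$.

For every $y$, the tail contributes $\lesssim W\ell^{d-2}/|H|\asymp1/(na)$ to the last integrand.

The hub and the sponges meet $H+y$ only if $|y_1|\ge W/2$ and $|y_i|\le2r$ for $i\ge2$. By radial symmetry, this has $\nu$-probability $\lesssim(r/W)^{d-1}$. They carry volume $\lesssim an^{d-1}$, so they contribute $\lesssim an^{d-1}/W^d$ to the integral.

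Now $W^d/n^{d-1}=n^\gamma$, where $\gamma=1+\frac{d(d-2)}{2d-2}$. This exponent equals $7/3$ for $d=4$, equals $23/8$ for $d=5$, and exceeds $3$ for $d\ge6$. By (5),

$$
\tau(\nu)\gtrsim\min\{na,\ n^\gamma/a\}=n^{\theta_d}.
$$

Together with (15), this proves the theorem for $d\ge4$, on taking first $b$ and then $n$ large.

**Dimensions two and three.** Take $A'=[0,1)^d$, $H=[n,2n)^d$, $I=A_{N'}(\frac12n^{-d}1_H)$ and $A=A'\cup I$. Let $\sigma=n$ and $K=1$. Then $V\asymp1$ and $Q\asymp n^{-d}$ on $A\times A$, so $t\asymp n^d$. For large $N'$, (16) gives $\tau(\nu)\gtrsim n^d$ for every symmetric $\nu$. $\square$

### 5.5 Proof of Theorem 3.4

For a large integer $m$ take

$$
L=m^{d-1},\qquad a=\ell=L^{(d-3)/2},\qquad n=m\ell .
$$

Omit the halo. Add to $g$ the reflections of the hub and the sponges in the plane $x_1=W/2$, and let $A=A_N(g)$ with $N$ large. The tail now joins two large modes. We keep the halting distribution (4).

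Steps 1 to 3 above apply, with the second hub attached to the last tail cube. The only change is that on the tail, and on its two edges to the hubs, we now use $M_v\le V\lesssim L\ell^d$. This gives $\Theta\lesssim n+Ln+L^2\ell\lesssim L^{(d+1)/2}$. By (12) and (14),

$$
t\lesssim L^{(d+1)/2}\,\ell^\eta\log n, \tag{17}
$$

and again $t\ge\kappa/4\to\infty$.

Let $f$ equal $0$ for $x_1\le W/3$, equal $1$ for $x_1\ge2W/3$, and be linear in $x_1$ in between. By (11), the probability of the tail tends to zero when $\eta<1$. The two modes have asymptotically equal probabilities, so $\operatorname{Var}_\pi f\to1/4$, which gives (i). The asymptotic variance under skipping is at most $2\operatorname{Var}_\pi(f)/\lambda$, which gives (ii).

Let $\nu$ have a radially non-increasing density. This density is $\lesssim|y|^{-d}$, uniformly in $\nu$. If $f(x)\ne f(z)$ and one of the two points is outside the tail, then $|x-z|\ge W/3$. Such pairs contribute to $\mathcal D_\nu(f)$ at most a constant times

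$$
V^2/W^d\lesssim L^{2-d}\ell^d=\ell^{d-2}/L .
$$

For pairs in the tail, use $|f(x)-f(z)|\le3|x-z|/W$. By Lemma 4.1, $1_A\to g$ in the weak-* sense as $N\to\infty$, and the kernel $|x-z|^{2-d}$ is locally integrable. For large $N$ these pairs therefore contribute at most a constant times

$$
W^{-2}\iint_{\text{tail}\times\text{tail}}g(x)g(z)|x-z|^{2-d}\,dx\,dz\lesssim W^{-2}\cdot L\ell^{d-1}\cdot\ell=\ell^{d-2}/L .
$$

Here we used $\int_{\text{tail}}|x-z|^{2-d}dz\lesssim\ell^2$, which holds because $d\ge4$. With (11), we conclude that

$$
\mathcal D_\nu(f)/V\lesssim\ell^{\eta-2}L^{-2}=\ell^\eta L^{1-d}.
$$

The asymptotic variance of $f$ under RWM is the integral of $(1+s)/(1-s)$ against the spectral measure of $f-\pi f$. By Jensen's inequality it is at least

$$
\frac{2(\operatorname{Var}_\pi f)^2}{\mathcal D_\nu(f)/V}-\operatorname{Var}_\pi f\gtrsim L^{d-1}\ell^{-\eta}.
$$

Comparing this with (17), and taking first $b$ and then $m$ large, proves (iii). $\square$
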